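# Exact Convergence Criteria and Matching Mistake Bounds for Linear Discriminant Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-additive algorithm sums the examples on which it errs, and obtains its weights by applying an increasing function $f$ to each component of the sum. Grove, Littlestone and Schuurmans gave sufficient conditions on the derivative of $f$ for such an algorithm to converge on separable data. We replace these by necessary and sufficient conditions. For odd or positive $f$, in any dimension $n\ge3$, the algorithm converges at every learning rate exactly when the ratio of $f$ to its largest earlier increment has unbounded averages. No smoothness or growth assumption is needed.

We also give one explicit mistake bound that applies to every increasing $f$ and every learning rate. For normalized gaps below a constant times $1/\log n$, we prove that it is the true worst case of each individual algorithm, up to absolute constant factors in the gap and the dimension.

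**Keywords:** Perceptron, Winnow, quasi-additive algorithms, mistake bounds, lower bounds

## 1. Introduction

The Perceptron algorithm (Rosenblatt, 1962) and the Winnow algorithms (Littlestone, 1988, 1989) make finitely many mistakes on bounded data that are linearly separable with a gap. Grove, Littlestone and Schuurmans (2001), henceforth GLS, placed both in the family of *quasi-additive* algorithms. A member of this family is specified by an increasing function $f$ and a learning rate $a$.

The main theorem of GLS (their Theorem 4.1) assumes that $f$ is odd and continuously differentiable, and that
$$c=\lim_{z\to\infty}\ \sup_{0\le v<z}\frac{f'(v)}{f(z)}$$
exists and is finite. It concludes that the algorithm converges for a suitably tuned $a$, and for every $a$ if $c=0$. Their Theorem 4.2 is the analogue for positive $f$ with $z^2f(z)\to0$ as $z\to-\infty$, the supremum being taken over all $v<z$. These theorems, and the later general analyses discussed in Section 8, give sufficient conditions and upper bounds. They do not identify which algorithms converge, or how many mistakes an arbitrary member of the family can be forced to make.

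Our first contribution is an exact criterion. Put
$$\omega(r)=\sup_{0\le v\le r}\bigl(f(v)-f(v-1)\bigr).$$
For odd or positive $f$ and $n\ge3$, the algorithm converges at every learning rate if and only if
$$\limsup_{R\to\infty}\ \frac1R\int_0^R\frac{f(r)}{\omega(r)}\,dr=\infty. \tag{C}$$
This is much weaker than $c=0$. For example, $c=0$ forces subexponential growth, whereas functions satisfying (C) can grow arbitrarily fast. We also characterize the continuous $f$ for which tuning gives convergence.

Our second contribution is quantitative. Let $M_n(h,\gamma)$ be the worst-case number of mistakes in dimension $n$, with update size $h$ and normalized gap $\gamma$. We define a quantity $N_n(h,\gamma)$ by a one-dimensional integral built from $f$, and prove
$$M_n(h,\gamma)\le\tfrac13N_n(h,\gamma/3),\qquad M_{210n}(h,\gamma)\ge80\,N_n(h,320\gamma).$$
The first inequality always holds, and the second holds when $320\gamma\log_2(4n)\le1$. Here $f$ need not be odd, positive or continuous. The constants have not been optimized.

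Section 2 fixes the setting, and Section 3 proves the upper bound. Section 4 proves the convergence criteria, and Section 5 the lower bound. Sections 6 and 7 apply the results to particular algorithms. Sections 8–10 discuss related work and what remains open.

## 2. Quasi-additive algorithms

A *link* is a strictly increasing function $f:\mathbb R\to\mathbb R$ that takes a positive value. It is *signed* if it also takes a negative value, and *positive* otherwise. We write $\mathbf f(\mathbf z)$ for its componentwise application. Starting from $\mathbf z=\mathbf 0\in\mathbb R^n$, the algorithm processes an example $(\mathbf x,y)\in\mathbb R^n\times\{\pm1\}$ as follows, with $\operatorname{sign}(0)=1$.

> $\mathbf{QA}\langle f\rangle$: if $\operatorname{sign}(\mathbf f(\mathbf z)\cdot\mathbf x)\ne y$, then $\mathbf z:=\mathbf z+ay\mathbf x$.

Perceptron, Balanced Winnow and Weighted Majority have the links $z$, $2\sinh z$ and $e^z$.

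As in GLS, the training set may be infinite. Its examples satisfy $\|\mathbf x\|_\infty\le\beta$ and $y\,\mathbf u\cdot\mathbf x\ge\delta>0$ for a target $\mathbf u$. We normalize $\|\mathbf u\|_1=1$, and for positive links we require $\mathbf u\ge\mathbf0$. Set $h=a\beta$ and $\gamma=\delta/\beta$.

A *run* is a finite or infinite sequence $\mathbf z(0)=\mathbf0,\mathbf z(1),\dots$ whose steps $\mathbf v(t)=\mathbf z(t+1)-\mathbf z(t)$ satisfy, for one such target,
$$\|\mathbf v(t)\|_\infty\le h,\qquad \mathbf u\cdot\mathbf v(t)\ge\gamma h,\qquad \mathbf f(\mathbf z(t))\cdot\mathbf v(t)\le0. \tag{1}$$
The updates of the algorithm form a run. Conversely, given a run, the algorithm errs on each of the examples $(-\mathbf v(t)/a,-1)$ in turn. Thus $M_n(h,\gamma)$ is the supremum of the number of steps in a run. Padding with zeros shows that it is nondecreasing in $n$.

The algorithm *converges at every rate* if $M_n(h,\gamma)<\infty$ for all $h,\gamma>0$. It *converges when tuned* if for each $\gamma>0$ this holds for some $h>0$.

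Negating a run of a signed link $f$ gives a run of the link $z\mapsto-f(-z)$. We therefore assume, without loss of generality, that $f(0)\ge0$.

## 3. Measures of progress

GLS compare $\mathbf u\cdot\mathbf z$ with a rescaling of the potential $\sum_i g(z_i)$, where $g$ is an integral of $f$. We choose the rescaling so that it estimates how many mistakes are needed to raise the potential to a given level.

Write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$. For $r\ge0$ define
$$g(r)=\int_0^rf,\qquad g(-r)=\int_{-r}^0f^-,\qquad \ell(r)=\int_{-r}^0f^+.$$
The function $g$ is convex and nonnegative, with $g(0)=0$. Moreover,
$$F(x):=\int_0^xf=g(x)-\ell(\max(-x,0)). \tag{2}$$
If $f(0)=0$, then $\ell=0$ and $F=g$. Let $g_*(r)=\min(g(r),g(-r))$ for signed links, and $g_*(r)=g(r)$ for positive links.

Call the points of $h\mathbb Z$ *sites*, and put $P(x)=h\,(f(x+h)-f(x-h))$. For $E\ge0$ define
$$\Omega(E)=\max\{kP(x):\ x\in h\mathbb Z,\ k\in[1,n],\ kg(x)\le E\},\qquad \tau(E)=\int_0^E\frac{ds}{\Omega(s)}. \tag{3}$$
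Here $k$ is real. Informally, $k$ coordinates oscillating around $x$ hold potential $kg(x)$ and generate $kP(x)$ more at each mistake.

The maximum is attained. Only finitely many sites are feasible, apart from the negative sites of a positive link, and along those $P\to0$. The function $\Omega$ is positive and nondecreasing, and it is constant on some interval $[0,E_0]$ with $E_0>0$.

Finally, with $\inf\emptyset=\infty$, let
$$N_n(h,\gamma)=\inf\bigl\{m>0:\ \tau(g_*(\gamma hm))>m+\tau(n\ell(hm))\bigr\}. \tag{4}$$

Replacing $f$ by $f(h\,\cdot)$ and $h$ by $1$ turns $g,\ell,\tau$ into $g(h\,\cdot)/h$, $\ell(h\,\cdot)/h$ and $\tau(h\,\cdot)$. It changes neither $M_n$ nor $N_n$, so we may take $h=1$ when comparing them.

**Theorem 3.1.** *For every link, every $n\ge1$ and all $h,\gamma>0$,*
$$M_n(h,\gamma)\le\tfrac13N_n(h,\gamma/3).$$

**Proof:** Take $h=1$. Interpolate a run of $m$ steps linearly to real times, and fix a real $T\in(0,m]$. For $t\le T$ set
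$$G(t)=\sum_ig(z_i(t)),\qquad D(t)=\sum_i\bigl|f(z_i(t))-f(z_i(\lfloor t\rfloor))\bigr|,\qquad Y(t)=n\ell(T)+\int_0^tD.$$
By (1), for almost every $t$,
$$\frac{d}{dt}\sum_iF(z_i(t))=\mathbf f(\mathbf z(t))\cdot\mathbf v(\lfloor t\rfloor)\le D(t).$$
Since $|z_i(t)|\le T$, equation (2) gives $G(s)\le Y(s)\le Y(t)$ for all $s\le t$.

For each $i$ choose an integer $j_i$ as follows. If an integer lies weakly between $z_i(t)$ and $z_i(\lfloor t\rfloor)$, take it. Otherwise both points lie between the same two consecutive integers, and we take the one nearer $0$. In either case both points lie in $[j_i-1,j_i+1]$, and
$$g(j_i)\le\max\{g(z_i(t)),g(z_i(\lfloor t\rfloor))\}.$$
Hence $g(j_i)\le Y(t)$ and $\sum_ig(j_i)\le2Y(t)$.

Let $k_i=\min(n,Y(t)/g(j_i))$, with $k_i=n$ if $g(j_i)=0$. Then $(j_i,k_i)$ is feasible in the definition of $\Omega(Y(t))$, and $\sum_i1/k_i\le1+2$. Therefore
$$Y'(t)=D(t)\le\sum_iP(j_i)\le3\,\Omega(Y(t))$$
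almost everywhere. Dividing and integrating gives $\tau(Y(T))\le3T+\tau(n\ell(T))$.

On the other hand, $\mathbf u\cdot\mathbf z(T)\ge\gamma T$. So some coordinate has $|z_i(T)|\ge\gamma T$, and for a positive link some coordinate has $z_i(T)\ge\gamma T$. Thus $Y(T)\ge G(T)\ge g_*(\gamma T)$, and
$$\tau(g_*(\gamma T))\le3T+\tau(n\ell(3T)).$$
This says that $3T$ is not in the set defining $N_n(1,\gamma/3)$. As $T\in(0,m]$ was arbitrary, $N_n(1,\gamma/3)\ge3m$. □

**Corollary 3.2.** *Fix $n$ and $h$. Then $M_n(h,\gamma)<\infty$ for every $\gamma>0$, provided that*
$$\limsup_{R\to\infty}\ \tau(g_*(R))/R=\infty. \tag{5}$$

**Proof:** We have $\tau(n\ell(hm))\le nhmf(0)/\Omega(0)=O(m)$, so the set in (4) is nonempty for every $\gamma>0$. □

## 4. An exact convergence theorem

**Theorem 4.1.** *Let $f$ be an odd link and let $n\ge3$. Then $\mathbf{QA}\langle f\rangle$ converges at every rate if and only if (C) holds.*

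*If (C) fails, then for every $h>0$ there is an infinite run with some $\gamma>0$ and target $(1,0,\dots,0)$.*

**Theorem 4.2.** *Both statements also hold for every positive link, with nonnegative targets.*

**Proof:** The two theorems follow from the same three claims. For $\eta>0$ write
$$d(j)=\max_{1\le i\le j}\bigl(f(i\eta)-f((i-1)\eta)\bigr).$$

*Claim 1.* For any $n,h,\eta$, condition (C) is unchanged if $\omega(r)$ is replaced by $\mu_1(r)=\Omega(g(r))$ or by $\mu_2(r)=d(\lfloor r/\eta\rfloor+1)$.

*Claim 2.* Condition (C) implies convergence at every rate.

*Claim 3.* If (C) fails, then for every $h$ there is an infinite run in dimension three with target $(1,0,0)$.

*Proof of Claim 1.* Within a factor $n$, the value $\mu_1(r)$ is the largest $P(x)$ over sites $x\le r$ if $f$ is positive. If $f$ is odd, $P$ is even, and the same holds with sites $0\le x\le r$.

So each of $\omega(r),\mu_1(r),\mu_2(r)$ is, up to a constant factor, the supremum of the increments of $f$ over a family of intervals of fixed length. Each family covers any bounded-length subinterval of $[0,r]$ with boundedly many members. The family for $\omega$ ends at $r$, and the other two end within a constant of $r$. The parts of these intervals to the left of $0$ contribute bounded increments, which can be absorbed because all three functions are bounded away from zero. Hence, for $\mu=\mu_1$ or $\mu_2$, there is a positive integer $K$ such that
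$$\omega(r)\le K\mu(r),\qquad \mu(r)\le K\omega(r+K)\qquad(r\ge0).$$
Since $f(r+K)\le f(r)+K\omega(r+K)$, it follows that
$$\frac{f(r)}{\mu(r)}\le K\frac{f(r)}{\omega(r)},\qquad \frac{f(r+K)}{\omega(r+K)}\le K+K\frac{f(r)}{\mu(r)}.$$
Integrating proves the claim.

*Proof of Claim 2.* For odd and positive links, $g_*(R)=g(R)$, and substitution gives
$$\tau(g(R))=\int_0^R\frac{f(r)}{\mu_1(r)}\,dr.$$
Now apply Claim 1 and Corollary 3.2.

*Proof of Claim 3.* Choose $\eta\in(0,h/8]$ so small that $3F(\eta)\le\int_0^{h/2}(f-f(0))$. Rescale so that $\eta=1$, and hence $h\ge8$. For $r\in[j-1,j)$ we have $f(j)/d(j)\le1+f(r)/\mu_2(r)$. So the failure of (C) gives, by Claim 1,
$$\sum_{j=1}^J\frac{f(j)}{d(j)}=O(J). \tag{6}$$

Every step of our run will increase $z_1$ by a fixed $\epsilon\in(0,1]$, chosen at the end, and will satisfy $\mathbf f(\mathbf z)\cdot\mathbf v=0$. Such a step changes $\Phi=\sum_{i=1}^3F(z_i)$ by
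$$\sum_{i=1}^3\int_{z_i}^{z_i+v_i}\bigl(f(s)-f(z_i)\bigr)\,ds. \tag{7}$$
Each of these three terms is nonnegative. The first step is $(\epsilon,\,h/2,\,-h/2-\epsilon)$, after which $\Phi\ge3F(1)$.

If $f$ is odd, we henceforth record only the absolute values of $z_2$ and $z_3$. This is legitimate because a move prescribed at $x$ can be made at $-x$ with the opposite sign, without affecting (1) or $\Phi$. For both kinds of link, then, $f\ge0$ and $F$ is strictly increasing on the range of positions that occur.

Call the smaller of $z_2,z_3$ the *mover*, with position $\xi$, and let $\zeta$ be the position of the other. To *move by $s$*, where $|s|\le7$, we add $\epsilon$ to $z_1$, add $s$ to $\xi$, and add
$$-\frac{\epsilon f(z_1)+sf(\xi)}{f(\zeta)} \tag{8}$$
to $\zeta$.

The rest of the run consists of rounds $j=1,2,\dots$. Round $j$ starts with $\Phi\ge3F(j)$ and ends with $\Phi\ge3F(j+1)$. Suppose for now that $z_1\le j$ throughout round $j$. Then $F(z_2)+F(z_3)\ge2F(j)$, so $\zeta\ge j\ge z_1$. Consequently (8) is at most $8$ in absolute value, and every move is legal.

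The mover can walk to any point of $[0,j]$ by unit moves, the last possibly shorter, and it remains the smaller coordinate while doing so. Indeed, if its new position is at most $j$, the other coordinate is at least $j$. If its new position exceeds $j$, it has just made a full downward move from $\xi>z_1$, and (8) is nonnegative.

Let $i_j$ be the largest index attaining the maximum in $d(j)$. Round $j$ takes one of two forms.

* If $f(j+1)\le2f(j)$, the mover walks to $e_j=i_j$. It then makes $\lceil6f(j)/d(j)\rceil$ round trips to $i_j-1$. By (7), each trip raises $\Phi$ by at least $f(i_j)-f(i_j-1)=d(j)$. The total increase is at least $3f(j+1)$.
* If $f(j+1)>2f(j)$, the mover walks to $e_j=j$ and then moves by $7$. By (7), this raises $\Phi$ by at least $6(f(j+1)-f(j))\ge3f(j+1)$. The two coordinates may now exchange roles.

Since $F(j+1)-F(j)\le f(j+1)$, the round achieves its goal. In both cases the smaller coordinate ends within distance $8$ of $e_j$.

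The sequence $e_j$ is nondecreasing. After a round of the first form, $e_j=i_j\le i_{j+1}\le e_{j+1}$. After a round of the second form, $f(j+1)-f(j)>f(j)\ge d(j)$, so $i_{j+1}=e_{j+1}=j+1$.

Thus the walk takes at most $h$ steps in round 1, and at most $e_j-e_{j-1}+8$ steps in round $j\ge2$. The remainder of round $j$ takes at most $12f(j)/d(j)+2$ steps. By (6), round $J$ ends within $LJ$ steps of the start of the run, for a constant $L\ge1$ independent of $J$ and $\epsilon$.

Take $\epsilon=1/L$. Induction on the steps then shows that $z_1\le j$ does hold throughout round $j$. The run is infinite, with $\gamma=\epsilon/h$. □

The condition $c=0$ implies $\omega(r)/f(r)\to0$, and hence (C). Condition (C) fails for $e^z$, for $\sinh z$, and for every bounded link. It is not a condition on the growth rate, as two examples show.

* Let $s_0\le s_1\le\cdots$ be any positive numbers. Let $f$ be odd and continuous, with slope $s_0$ on $[0,1]$ and slope $s_i$ on $[2^i,2^{i+1}]$. On the latter interval $f(r)/\omega(r)\ge r-2^i$. So (C) holds however fast the slopes grow.
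* Let $R_1<R_2<\cdots$ be widely spaced, and let $f$ be an odd link with $f(R_i-1)=4^i$ and $f(R_i)=2\cdot4^i$. Then $f/\omega\le8$ beyond $R_1$. So (C) fails however far apart the $R_i$ are.

For tuned convergence, none of the derivative, symmetry or decay-rate assumptions of GLS is needed.

**Theorem 4.3.** *Let $f$ be a continuous link and let $n\ge2$. If $f$ is signed, $\mathbf{QA}\langle f\rangle$ converges when tuned. If $f$ is positive, it converges when tuned if and only if $\inf f=0$ or $\sup f=\infty$.*

**Proof:** Fix $\gamma>0$. Under the stated conditions there is an $R>0$ such that $B=g_*(\gamma R)$ exceeds $A=n\ell(R)$. For signed links, this is because $\ell$ is bounded and $g_*$ is not. For positive links, it is because $g(\gamma R)/R\to\gamma\sup f$ and $\ell(R)/R\to\inf f$.

The link is uniformly continuous on a unit neighborhood of $\{g\le B\}$. Hence $\Omega(B)=o(h)$ as $h\to0$. For small $h$, therefore,
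$$\tau(B)-\tau(A)\ge(B-A)/\Omega(B)>R/h,$$
and $N_n(h,\gamma)\le R/h$. As $\gamma$ was arbitrary, Theorem 3.1 gives convergence.

In the remaining case $\theta=\inf f/\sup f$ lies in $(0,1)$. For every $h$, repeating the step $h(\theta,-1,0,\dots,0)$ gives an infinite run with target $(1,0,\dots,0)$ and $\gamma=\theta$. □

## 5. Optimality of the measure of progress

We now show that an adversary can keep pace with the estimate in Theorem 3.1, with losses that do not depend on the link.

**Theorem 5.1.** *For every link, every $n\ge1$ and $h>0$, and every $\gamma>0$ with $320\gamma\log_2(4n)\le1$,*
$$M_{210n}(h,\gamma)\ge80\,N_n(h,320\gamma).$$
*If the right side is infinite, there is an infinite run.*

**Proof:** Take $h=1$ and put $\Gamma=320\gamma$. Throughout, $\Omega$ and $\tau$ refer to dimension $n$. Steps are numbered from $0$.

The *yield* of a group of coordinates in a step is $-\sum f(z_i)v_i$, summed over the group. Its *cost* is the positive part of $\sum f(z_i)v_i$. The last condition in (1) says that the total yield is nonnegative. We use three kinds of groups, on disjoint coordinates.

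*Target coordinates.* For a signed link, let $\mathbf u=(\frac12,-\frac12,0,\dots,0)$. Each step either raises $z_1$ by $2\gamma$ or lowers $z_2$ by $2\gamma$, whichever costs less. For a positive link, let $\mathbf u=(1,0,\dots,0)$ and always raise $z_1$ by $2\gamma$. This ensures the gap condition.

The cost $c_t$ of the target move in step $t$ is nondecreasing in $t$. Before that step the target coordinates are within $2\gamma t$ of the origin. Also $rf(r)\le g(2r)$ and $rf^-(-r)\le g(-2r)$ for $r\ge0$. Hence
$$c_0\le2\gamma f(0),\qquad c_t\le g_*(4\gamma t)/t\quad(t\ge1). \tag{9}$$

*Teams.* A team of size $k$ has $4k$ coordinates. It is *running at site $j$* if $k$ of them are at $j+1$, $k$ are at $j-1$, and $2k$ are at $j$. In each step the outer coordinates move to $j$, while half of those at $j$ move up by one and half move down by one. This reproduces the configuration and yields $kP(j)$.

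A team with all its coordinates at $j$ can be started in one step of yield zero. A running team can be stopped, with all its coordinates at $j$, in one step of nonnegative yield.

One permanent team of size $n$ is started at site $0$ in step $0$. For each power of two $k\in[1,2n)$ and each of the two half-lines, we also keep two *mobile* teams of size $k$. They are initially stopped at $0$.

For a positive link we add $2n$ permanent pairs of coordinates. Choose an integer $i\le0$ maximizing $d=f(i)-f(i-1)$. Each pair descends to $i$ by unit steps. One member then descends to $i-1$, and from then on the two exchange places in every step. Each pair yields at least $d$ in every step. Note that $2nd\ge nP(j)$ for all sites $j<0$.

*Reservoirs.* A reservoir consists of $b$ coordinates at a common position $-y$, initially $0$. By moving down at most one unit, it can supply any yield between $0$ and its *capacity* $bf^+(-y)$. We use a first reservoir with $b=8n$ and a second with $b=128n$.

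The number of coordinates is at most $2+4n+64n+4n+8n+128n\le210n$.

*The schedule.* We maintain a number $W$ and a designated source that yields at least $W$ in each step from step 1 on. Initially the source is permanent, and $W=nP(0)$ for a signed link, while $W=\max(nP(0),2nd)$ for a positive link.

Starting at step 1, we carry out stages $E=0,E_0,2E_0,4E_0,\dots$, where $\Omega(E_0)=\Omega(0)$. If $W\ge\Omega(E)$, stage $E$ is skipped and takes no time.

Otherwise, let $(j,\kappa)$ attain the maximum defining $\Omega(E)$. By the initial choice of $W$ we have $j\ne0$, and $j>0$ if the link is positive. Let $k$ be the power of two in $[\kappa,2\kappa)$. Of the two mobile teams of size $k$ on the half-line of $j$, choose one that is not the designated source. Stop it, carry it to $j$, and start it. It then becomes the designated source, and $W$ increases to $kP(j)\ge\Omega(E)$. All other running teams keep running.

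In a carrying step, the coordinates of the team move together toward $j$. They go as far as possible without passing $j$, moving more than one unit, or exceeding a cost budget. The budget is $W/2$ plus the capacity of the second reservoir. That reservoir supplies only the part of the cost above $W/2$.

This schedule does not depend on the target coordinates, and it leaves a yield of at least $W/2$ in every step $t\ge1$. It remains to show that $c_t$ can be paid. We use three claims.

*Claim 1.* Let $m>0$. A reservoir that has supplied at most $b\ell(m)/2$ in total has capacity at least $b\ell(m)/(2m)$.

*Claim 2.* Mobile teams are always carried strictly away from the origin, and the total carrying cost of stage $E$ is at most $8E$.

*Claim 3.* Let $0<m<N_n(1,\Gamma)$ and suppose $B=g_*(\Gamma m)>0$. Then the stages $E\le B$ take at most $77m$ steps in total.

*Proof of Claim 1.* Assume $\ell(m)>0$, as otherwise there is nothing to prove. By monotonicity of $f$, a reservoir at $-y$ has supplied at least $b\ell(y)$. So $\ell(y)\le\ell(m)/2$, whence $y<m$ and
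$$\ell(m)/2\le\ell(m)-\ell(y)\le mf^+(-y).$$

*Proof of Claim 2.* Suppose the chosen team is at $j'$ with $|j'|\ge|j|$. It was placed there in an earlier stage, with some maximizer $(j',\kappa')$. Since $g(j)\le g(j')$, the pair $(j,\kappa')$ was feasible in that stage, so $P(j')\ge P(j)$. Then $W\ge kP(j')\ge\Omega(E)$, and the present stage would have been skipped.

By monotonicity of $f$, an outward move of one coordinate costs at most the increase in its value of $g$. The stage therefore costs at most $4kg(j)\le8\kappa g(j)\le8E$.

*Proof of Claim 3.* Put $A=n\ell(m)$. Since $m<N_n(1,\Gamma)$,
$$\tau(B)\le m+\tau(A). \tag{10}$$
Call a carrying step *exhausting* if it uses its whole budget.

Any other carrying step moves a full unit or arrives at its destination. A stage that carries a team an integer distance $D\ge1$ thus has at most $D+2\le3D$ steps that are not exhausting, including the stop and the start. Every destination in the stages $E\le B$ has $g(j)\le B$, so $|j|\le\Gamma m$. There are at most $4\log_2(4n)$ mobile teams. By Claim 2, these stages have at most
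$$12\log_2(4n)\,\Gamma m\le12m$$
steps that are not exhausting.

Next consider exhausting steps in stages $E\le4A$. The total cost of these stages is at most $64A$. If $A=0$, they have no exhausting steps, because the budget is positive. If $A>0$, Claim 1 shows that the second reservoir has capacity at least $64A/m$ throughout them. So they have at most $m$ exhausting steps.

Finally, during a stage with $4A<E\le B$ we have $W\ge\Omega(E/2)$. Its number of exhausting steps is at most
$$\frac{16E}{\Omega(E/2)}\le64\bigl(\tau(E/2)-\tau(E/4)\bigr).$$
The intervals $[E/4,E/2]$ have disjoint interiors and lie in $[A,B]$. By (10), these stages have at most $64m$ exhausting steps. Adding $12m+m+64m$ proves the claim.

We now pay for the target moves. The first reservoir supplies $c_0$, which is possible by (9). It also supplies $c_t$ in each later step with $c_t>W/2$, and is otherwise idle.

Consider such a step with $1\le t<80N_n(1,\Gamma)$. Set $m=t/80$, $A=n\ell(m)$ and $B=g_*(\Gamma m)$. Since $4\gamma t=\Gamma m$, inequality (9) gives $c_t\le B/t$, and in particular $B>0$.

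By Claim 3, the stages $E\le B$ take fewer than $t$ steps, so they are complete before step $t$. Hence $W\ge\Omega(B/2)$. By (10) and the monotonicity of $\Omega$,
$$B/2\le A+m\,\Omega(B/2).$$
Therefore $c_t\le2A/t+W/40$. As $W<2c_t$, this implies $c_t\le4A/t$.

The first reservoir has so far supplied at most $\sum_{s<t}c_s\le tc_t\le4A$. By Claim 1 its capacity is at least $4A/m\ge c_t$. Thus every step with $t<80N_n(1,\Gamma)$ satisfies (1). □

When $f(0)=0$, and in particular for odd links, the change of dimension can be absorbed into the gap.

**Corollary 5.2.** *Let $C=320\cdot420$. If $f(0)=0$, $n\ge210$ and $320\gamma\log_2(4n)\le1$, then*
$$\tfrac C4\,N_n(h,C\gamma)\le M_n(h,\gamma)\le\tfrac13N_n(h,\gamma/3).$$

**Proof:** Let $n'=\lfloor n/210\rfloor\ge n/420$, and indicate dimensions by subscripts. Replacing $k$ by $\min(k,n')$ in (3) shows that $\Omega_n\le420\,\Omega_{n'}$. Hence $\tau_n\ge\tau_{n'}/420$. Since $\ell=0$, definition (4) gives $N_{n'}(h,\Gamma)\ge420\,N_n(h,420\Gamma)$ for every $\Gamma$. Apply Theorem 5.1 with $n'$, and Theorem 3.1 with $n$. □

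We also obtain a convergence criterion for links that are neither odd nor positive.

**Corollary 5.3.** *For any link, any $h>0$ and any $n\ge210$, condition (5) is necessary and sufficient for $M_n(h,\gamma)$ to be finite for all $\gamma>0$.*

**Proof:** Sufficiency is Corollary 3.2. Since $\Omega_1\le\Omega_n\le n\Omega_1$, condition (5) does not depend on $n$. Suppose it fails. As $g_*(R)=O(R)$ near $0$, there is a $K$ with $\tau_1(g_*(R))\le KR$ for all $R>0$. Then $N_1(h,\Gamma)=\infty$ whenever $\Gamma hK\le1$, and Theorem 5.1 gives an infinite run. □

## 6. Deriving mistake bounds

To analyze a particular algorithm, it now suffices to evaluate (3) and (4). Lower bounds in this section are subject to the gap restriction of Theorem 5.1.

**Concave links.** Let $f$ be odd and concave on $[0,\infty)$. Then $P$ is largest at $0$, so $\Omega\equiv2nhf(h)$ and
$$N_n(h,\gamma)=\inf\{m>0:\ g(\gamma hm)>2nhf(h)\,m\}.$$
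For $f(z)=\operatorname{sign}(z)|z|^{p-1}$ with $1<p\le2$, this equals $(2np/\gamma^p)^{1/(p-1)}$. For $n\ge210$, the worst case is therefore $\Theta_p\bigl((n/\gamma^p)^{1/(p-1)}\bigr)$. At $p=2$ this is the familiar order $n/\gamma^2$ for Perceptron. For $p<2$ the link is not differentiable at $0$, so it lies outside the GLS theorem.

For $f=\tanh$, the quantity $N_n$ is finite exactly when $\gamma>2n\tanh h$. The critical update size is thus of order $\gamma/n$. The proof in GLS requires $h<\gamma/(2nc)$, and this example, which has $c=1$, shows that the factor $n$ cannot be removed in general.

**Weighted Majority.** Let $f(z)=e^z$ and $h\le1$. Then $P(x)=2h\sinh(h)e^x$, $\ell\le1$, and $g(x)=e^x-1$ for $x\ge0$. Every feasible pair in (3) has $ke^x\le n+E$. Taking $k=n$ and the largest feasible site loses at most a factor $e$. Hence
$$\tfrac2e\,h^2(n+E)\le\Omega(E)\le3h^2(n+E).$$
It follows that $N_n\le2\log(2n)/(\gamma h)$ for $h\le\gamma/6$, and that $N_n=\infty$ for $h\ge2\gamma$. This recovers the order $(\log n)/\gamma^2$ of Littlestone's bound, together with the need to tune $h$ to the gap.

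## 7. Two new families of algorithms

The first family lies between polynomial and exponential links. It has polylogarithmic dependence on $n$ without being tuned to either $n$ or $\gamma$.

**Theorem 7.1.** *Let $0<\alpha<1$ and $f(z)=\operatorname{sign}(z)(e^{|z|^\alpha}-1)$. For $n\ge2$ and $0<\gamma\le1$,*
$$M_n(1,\gamma)=O_\alpha\!\left(\frac{(\log n)^{1/\alpha}}{\gamma}+\gamma^{-(2-\alpha)/(1-\alpha)}\right).$$
*There is a $c_\alpha>0$ such that this order is exact for $n\ge210$ and $\gamma\le c_\alpha/\log n$.*

**Proof:** All implied constants depend only on $\alpha$. For integers $j\ge0$,
$$1+g(j)\asymp(1+j)^{1-\alpha}e^{j^\alpha},\qquad P(j)\asymp(1+j)^{\alpha-1}e^{j^\alpha}.$$
Put $\theta=2/\alpha-2$, $s_0=e^{\theta+1}$ and $\phi(s)=(s_0+s)(\log(s_0+s))^{-\theta}$. Then $P(j)\asymp\phi(g(j))$.

The function $\phi$ increases and $\phi(s)/s$ decreases. So every feasible pair in (3) has $k\phi(g(j))\le n\phi(E/n)$. Taking $k=n$ and the largest feasible $j$ attains this within a constant factor. Thus $\Omega(E)\asymp n\phi(E/n)$, and
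$$\tau(E)\asymp\bigl(\log(s_0+E/n)\bigr)^{(2-\alpha)/\alpha}-(\log s_0)^{(2-\alpha)/\alpha}.$$

Write $T(R)=\tau(g(R))$. Using $g(R)\le Re^{R^\alpha}$ and $\log g(R)\sim R^\alpha$, we obtain three estimates:

* $T(R)=O(R)$ when $R^\alpha\le\log n$;
* $T(R)=O(R+R^{2-\alpha})$ for all $R$;
* $T(R)\asymp R^{2-\alpha}$ when $R^\alpha$ exceeds a sufficiently large multiple of $\log n$.

By (4), $\gamma N_n(1,\gamma)=\inf\{R>0:T(R)>R/\gamma\}$. The third estimate bounds this infimum by $O\bigl((\log n)^{1/\alpha}+\gamma^{-1/(1-\alpha)}\bigr)$. The first two give the matching lower bound for small $\gamma$. Apply Theorem 3.1 and Corollary 5.2. □

The second family shows that the two tails of a link cannot be judged separately. For $p>1$, let $f(z)=z^p$ for $z\ge0$ and $f(z)=z$ for $z<0$. The odd extension of either half satisfies (C). For fixed $n$ and $h$, and large $E$ and $R$,
$$\Omega(E)\asymp E^{(p-1)/(p+1)},\qquad g_*(R)=R^2/2,\qquad \tau(g_*(R))\asymp R^{4/(p+1)}.$$
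By Corollary 5.3, in dimension at least 210 this algorithm converges at every rate if and only if $p<3$.

## 8. Related work

The quasi-additive framework, the potential $\sum_ig(z_i)$, and its comparison with $\mathbf u\cdot\mathbf z$ are due to GLS. Their Note 6 suggests looking for a transformation of the potential that makes the second-order estimate independent of the current position. The function $\tau$ plays this role for every link.

The closest later general analysis is that of Cesa-Bianchi and Lugosi (2003). They connect quasi-additive algorithms with the adaptive strategies of Hart and Mas-Colell (2001). Their theorem bounds a concave transform of a twice differentiable additive potential, given a bound on the transformed second-order term. Theorem 3.1 follows the same pattern, but constructs the transform from finite differences of $f$. Integrating the reciprocal of a growth rate is the classical device of Bihari (1956). The main addition here is the converse: this one construction decides convergence, and it is optimal for each link in the sense of Theorem 5.1.

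Gentile (2003) extends the analysis of the $p$-norm algorithms to noisy data. Shalev-Shwartz and Singer (2007) and Orabona, Crammer and Cesa-Bianchi (2015) derive mistake bounds through convex duality and strong convexity. Srebro, Sridharan and Tewari (2011) show that a well-chosen regularizer makes mirror descent nearly optimal for a broad class of problems. Our question concerns a prescribed link, which may be badly chosen. Bauschke and Tung (2026) prove finite convergence for a different generalization of Perceptron, with convex constraints and Hilbert-space updates.

Kivinen, Warmuth and Auer (1997) prove lower bounds for additive algorithms. Gravin, Peres and Sivan (2017) prove sharp regret lower bounds for multiplicative weights, using an adversary that repeatedly loops two groups of experts. Our oscillating coordinates are a version of their looping primitive. For a general link, the best position and size of the oscillating group change over time, and relocating it must be paid for while every step remains a mistake with a positive gap. Sections 4 and 5 address these difficulties.

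## 9. Future work

Three questions remain open here. First, (C) is sufficient in dimension two, but our proof of necessity uses three coordinates. Second, Theorem 5.1 assumes $\gamma=O(1/\log n)$, because it moves teams of about $\log n$ sizes one after another. We do not have matching bounds for all links at larger gaps. Third, our infinite runs may use infinitely many distinct examples. Their prefixes rule out any bound that is uniform over finite training sets, but they do not decide whether the algorithm stops on each fixed finite set.

## 10. Conclusion

Convergence of a quasi-additive algorithm is governed by the size of its link relative to the link's earlier increments. For odd and positive links, condition (C) makes this exact, and turns the GLS convergence theorems into a characterization. For arbitrary links, the integral (3) gives a mistake bound at every learning rate. For small gaps, an adversary attains that bound up to absolute constant factors in the gap and the dimension.
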